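\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\title{Sharp Penalty Thresholds and Convergence Rates for Low-Rank Regularized
Convex-Non-Convex Image Segmentation or Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LR-CNC algorithm applies the alternating direction method of multipliers (ADMM), with
two penalty parameters $\beta_1$ and $\beta_2$, to the sum of a fidelity term of weight
$\lambda$, a gradient penalty with non-convexity parameter $a$, and the nuclear norm. Its
original analysis requires $\lambda>9a$ and a small $\beta_2$. We prove convergence for
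every $\lambda>0$ and every set of missing pixels when $\beta_1>2a$ and $\beta_2$ exceeds an
explicit threshold. For fully observed images the threshold is zero if $\lambda\ge 8a$, and
for $\lambda>8a$ we obtain a global linear rate that is independent of the data and of the
image size. Explicit fully observed images show that the bound $2a$ cannot be lowered and
that, for a wide range of $\beta_1$, both the threshold and the rate are exact.
\end{abstract}

\section{Introduction}
Variational methods for image segmentation and completion look for an image that is close
to the data and smooth away from its edges. Penalties that preserve edges well, such as the
one of Mumford and Shah \cite{MS}, are not convex. The Convex-Non-Convex (CNC) model of Chan
et al.\ \cite{CNC} keeps a non-convex penalty, but gives the fidelity term enough weight to
make the whole functional convex. El Guide et al.\ \cite{EG} added the nuclear norm to this
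model to favor images of low rank, and minimized the result by ADMM. They call their method
the LR-CNC algorithm. We ask for which parameters it converges, and how fast.

Let $B\in\R^{n_1\times n_2}$ be the data, and let $P$ be the orthogonal projector that sets
the unobserved pixels to zero. We write $\|\cdot\|$ for the Frobenius norm and
$\|\cdot\|_*$ for the nuclear norm. The problem is to minimize
\begin{equation}\label{J}
J(U)=F(U)+\Phi(DU)+\|U\|_*,\qquad F(U)=\frac\lambda2\|P(U-B)\|^2,\qquad
\Phi(M)=\sum_{i,j}\phi(\|M_{ij}\|),
\end{equation}
where $\lambda>0$ and $(DU)_{ij}=[U_{i,j+1}-U_{ij},\,U_{i+1,j}-U_{ij}]^T$ with periodic
indices. Thus $\|DU\|^2\le8\|U\|^2$. For $a>0$ and $0<T<T_2$, the penalty of \cite{CNC} is
determined by $\phi(0)=0$ and
\[
\phi'(t)=\begin{cases}a(T_2-T)t/T,&0\le t\le T,\\ a(T_2-t),&T\le t\le T_2,\\ 0,&t\ge T_2.
\end{cases}
\]
The functional of \cite{EG} is the case $P=I$. The main result there,
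\cite[Theorem 3.15]{EG}, states that the iterates tend to the minimizer when $\lambda>9a$
and, for some $\rho_1>1$ and $\rho_2>3$, the penalty parameters satisfy
\begin{equation}\label{old}
\beta_1>\frac{2a\rho_1}{(\rho_1-1)^2},\qquad
0<\beta_2<\frac{2\rho_2(\lambda-8a)}{(\rho_2-1)^2}.
\end{equation}
No rate is given. The convexity requirement limits the amount of smoothing, and it excludes
fidelity terms that ignore the missing pixels.

ADMM for a strongly convex plus a weakly convex function with a convex sum has been studied
by Zhang and Shen \cite{ZS} and by Bartz et al.\ \cite{BCP}. For the related primal-dual
hybrid gradient method, M\"ollenhoff et al.\ \cite{Mo} identified twice the modulus of weak
convexity as the critical step size; our bound $\beta_1>2a$ is its counterpart. Linear rates
for convex problems are known under rank and smoothness conditions \cite{DY,GB} or under an
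error bound \cite{HSZ}. The standard theory for non-convex problems \cite{LP,WYZ}, including
the tight bounds of Themelis and Patrinos \cite{TP}, needs one smooth block that controls the
whole multiplier. There is no such block here. The block $(Z,M)$ introduced below carries the
nuclear norm, and the map $U\mapsto(DU,U)$ is not surjective. Hence neither the tight
rates of \cite{GB} nor the tight bounds of \cite{TP} apply. The closest result for non-convex
$J$ is due to Lin et al.\ \cite{Lin}. Their theory allows a non-smooth last block and, under
a subtransversality condition, gives convergence for all sufficiently large penalties. Their
theorem asserts that a threshold exists, whereas we compute it.

This paper makes three contributions. (i) We prove convergence to a stationary point from
every starting point, for all $\lambda>0$ and all $P$, under an explicit condition on
$(\beta_1,\beta_2)$. For $P=I$ and $\lambda\ge8a$ the condition is just $\beta_1>2a$. For
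$P=I$, $\lambda<8a$, and small $T$, it also requires the product $\beta_1\beta_2$ to exceed
approximately $(8a-\lambda)aT_2/T$. (ii) For $P=I$ and $\lambda>8a$, we prove a global linear
rate, which is given by two quadratic equations. (iii) We construct images which show that
the condition and the rate are exact for the model \eqref{J} itself, when $P=I$ and $\beta_1$
lies in the range \eqref{range} below.

The proofs draw on several known ideas. Weighted sums of subgradient inequalities between
different iterates are the multipliers of Zames and Falb \cite{ZF}, which Lessard et al.\
\cite{LRP} applied to optimization algorithms. Lyapunov functions made of a Lagrangian and a
quadratic form in the velocities go back to Brayton and Moser \cite{BM}; see \cite{Lin,TCP}
for recent relatives. The final step from descent to convergence follows Attouch and Bolte
\cite{AB}.

Section \ref{s2} recalls the algorithm, and Section \ref{s3} establishes convergence and the
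rate. The examples that show sharpness are in Section \ref{s4}, and Section \ref{s5} sums up.
The longer proofs are collected in the appendices.

\section{The solution method}\label{s2}
With the constraints $M=DU$ and $Z=U$, and the signs used in \cite[Section 3]{EG}, the
augmented Lagrangian of \eqref{J} is
\begin{align*}
\mathcal L(U,Z,M,Q,O)=F(U)+\Phi(M)+\|Z\|_*&+\ip{Q}{DU-M}+\frac{\beta_1}2\|DU-M\|^2\\
&+\ip{O}{U-Z}+\frac{\beta_2}2\|U-Z\|^2 .
\end{align*}

\begin{algorithm}[H]
\caption{The LR-CNC algorithm of \cite{EG}}\label{alg}
\textbf{Input:} $B$, parameters $\beta_1>a$ and $\beta_2>0$, and arbitrary $Z^0,M^0,Q^0,O^0$.
\begin{algorithmic}[1]
\For{$k=1,2,\ldots$}
\State $U^k=\arg\min_U\mathcal L(U,Z^{k-1},M^{k-1},Q^{k-1},O^{k-1})$
\State $Z^k=\arg\min_Z\mathcal L(U^k,Z,M^{k-1},Q^{k-1},O^{k-1})$
\State $M^k=\arg\min_M\mathcal L(U^k,Z^k,M,Q^{k-1},O^{k-1})$
\State $Q^k=Q^{k-1}+\beta_1(DU^k-M^k)$, \quad $O^k=O^{k-1}+\beta_2(U^k-Z^k)$
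\EndFor
\end{algorithmic}
\end{algorithm}

The three subproblems amount to a linear system with the operator
$\lambda P+\beta_1D^TD+\beta_2I$, a singular value thresholding, and a pixelwise shrinkage;
see \cite{CNC,EG}. Each is strongly convex (for the last one, see Lemma \ref{Psi}), and is
therefore equivalent to its optimality condition. We put $\Delta v^k=v^k-v^{k-1}$ and often
omit the index $k$. Let
\[
w_1=Q+\beta_1\Delta M,\qquad w_2=O+\beta_2\Delta Z .
\]
A sequence is generated by Algorithm \ref{alg} if and only if, for all $k\ge1$,
\begin{gather}
\nabla F(U)+D^Tw_1+w_2=0,\label{ra}\\
DU=M+\Delta Q/\beta_1,\qquad U=Z+\Delta O/\beta_2,\label{rb}\\
Q=\nabla\Phi(M),\qquad O\in\partial\|Z\|_*.\label{rc}
\end{gather}
We call $U^*$ stationary if
$0\in\partial J(U^*)=\nabla F(U^*)+D^T\nabla\Phi(DU^*)+\partial\|U^*\|_*$. The fixed points of
the algorithm consist of a stationary $U^*$ together with
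\begin{equation}\label{fix}
Z^*=U^*,\qquad M^*=DU^*,\qquad Q^*=\nabla\Phi(M^*),\qquad O^*=-\nabla F(U^*)-D^TQ^*.
\end{equation}

\section{Convergence analysis}\label{s3}
Throughout this section $\beta_1>2a$ and $\beta_2>0$. Define
\begin{equation}\label{const}
\ell=\max\Big\{\frac{aT_2}T,\frac{2\beta_1^2}{\beta_1-2a}\Big\},\qquad L=\ell-a,\qquad
\Lambda=\lambda+8L,\qquad \delta=8a-\lambda_0,
\end{equation}
where $\lambda_0=\min\{\lambda,8a\}$ if $P=I$, and $\lambda_0=0$ otherwise. The choice of
$\ell$ gives
\begin{equation}\label{elem}
\frac a{\beta_1}+\frac{\beta_1}\ell\le\frac12,\qquad \ell\ge16a,\qquad L-a>2\beta_1 .
\end{equation}
Our condition for convergence is
\begin{equation}\label{cond}
\Gamma:=8\beta_1+\beta_2-\frac{\delta L+a\lambda_0}{\beta_1}-\frac{\delta\Lambda}{\beta_2}>0 .
\end{equation}
If $\delta=0$, it holds for every $\beta_2>0$. If $\delta>0$, then $\Gamma$ increases with
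$\beta_2$ and has one positive zero $\beta_2^*$, so that \eqref{cond} means
$\beta_2>\beta_2^*$. An equivalent form of \eqref{cond} is
\begin{equation}\label{prod}
\beta_1\beta_2>\delta L+\frac{\delta\lambda\beta_1+a\lambda_0\beta_2}{8\beta_1+\beta_2},
\end{equation}
in which the last term lies between $0$ and $a\lambda$.

\begin{lemma}\label{Psi}
The function $\Psi=\Phi+\frac a2\|\cdot\|^2$ is convex, and its gradient is Lipschitz
continuous with constant $aT_2/T$. If $P=I$, then $J$ is convex for $\lambda\ge8a$ and
strongly convex for $\lambda>8a$.
\end{lemma}
\begin{proof}
The function $\xi\mapsto\phi(\|\xi\|)$ on $\R^2$ has a Lipschitz continuous gradient. Off the
circles of radii $T$ and $T_2$, its Hessian has the eigenvalues $\phi''(t)$ and $\phi'(t)/t$,
where $t=\|\xi\|$. Both lie in $[-a,aT_2/T-a]$. The last claim follows from
$\|DU\|^2\le8\|U\|^2$.
\end{proof}

\begin{lemma}\label{bdd}
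The iterates of Algorithm \ref{alg} are bounded.
\end{lemma}
\begin{proof}
By \eqref{rc}, the sequences $Q$, $O$, and $S=D^TQ+O$ are bounded. Put
$G=\beta_1D^TD+\beta_2I$ and $V=U-G^{-1}\Delta S$. By \eqref{rb}, the differences $V-U$,
$V-Z$, and $DV-M$ are bounded, and \eqref{ra} becomes $G\Delta V=-\nabla F(U)-S$ for $k\ge2$.
The quantity $\ip{\nabla F(U)}{V}=\lambda\ip{PV+P(U-V-B)}{PV}$ is bounded below. Moreover,
$\ip SV-\ip QM-\ip OZ$ is bounded, $\ip QM\ge0$, and $\ip OZ=\|Z\|_*\ge\|Z\|$. Hence, for some
constant $K$,
\[
\tfrac12\Delta\ip{GV}{V}\le\ip{G\Delta V}{V}\le K-\|V\| .
\]
At each step, either $\|V^k\|\le K$ or $\ip{GV}V$ decreases. Thus $V$ is bounded, and so are
$U$, $Z$, and $M$.
\end{proof}

We next bring the gradient penalty (branch 1) and the nuclear norm (branch 2) to a common
form. Define
\begin{equation}\label{br}
\begin{aligned}
x_1&=Q+aM,& y_1&=M-x_1/\ell,& X_1&=w_1+aDU,& Y_1&=DU-X_1/\ell,\\
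x_2&=O,& y_2&=Z,& X_2&=w_2,& Y_2&=U,
\end{aligned}
\end{equation}
the numbers $\psi_1=\Psi(M)-\|x_1\|^2/(2\ell)$, $\psi_2=\|Z\|_*$, and
$\chi_i=\ip{x_i}{y_i}-\psi_i$, and the constants
\[
A_1=\frac{\beta_1^2-a^2}{\beta_1},\quad C_1=\frac{L^2-\beta_1^2}{\beta_1\ell^2},\quad
c_1=\frac{\beta_1^2+aL}{\beta_1\ell},\qquad A_2=\beta_2,\quad C_2=\frac1{\beta_2},\quad c_2=0 .
\]
We drop the subscript in statements that hold for both branches, and we let
\[
N(X,Y)=A\|Y\|^2+2c\ip XY-C\|X\|^2 .
\]

\begin{lemma}\label{branch}
We have $A,C>0$, $0\le c\le\frac12$, and $AC=1-c^2$. The iterates satisfy
\begin{gather}
X=x+\Delta(cx+Ay),\qquad Y=y+\Delta(Cx-cy),\label{dyn}\\
\ip{x^k}{y^j}\le\chi^k+\psi^j\qquad(j,k\ge1).\label{FY}
\end{gather}
In \eqref{FY}, either iterate may be replaced by a fixed point. Further, for arbitrary
$U,w_1,w_2$,
\begin{equation}\label{N}
N_1(X_1,Y_1)=\beta_1\|DU\|^2-\|w_1\|^2/\beta_1,\qquad
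N_2(X_2,Y_2)=\beta_2\|U\|^2-\|w_2\|^2/\beta_2 .
\end{equation}
\end{lemma}
\begin{proof}
For branch 2, the claims restate \eqref{rb}, \eqref{rc}, and the definitions. For branch 1,
the bounds on the constants follow from \eqref{elem}, and both $A_1C_1$ and $1-c_1^2$ equal
$(\beta_1^2-a^2)(L^2-\beta_1^2)/(\beta_1\ell)^2$. From $M=y_1+x_1/\ell$ and
$Q=Lx_1/\ell-ay_1$ we get
\begin{equation}\label{til}
c_1x_1+A_1y_1=\beta_1M+aQ/\beta_1,\qquad C_1x_1-c_1y_1=(LQ/\beta_1-\beta_1M)/\ell,
\end{equation}
and $N_1(x_1,y_1)=\beta_1\|M\|^2-\|Q\|^2/\beta_1$. Now \eqref{rb} and \eqref{til} give
\eqref{dyn}. Since $(X_1,Y_1)$ depends on $(DU,w_1)$ as $(x_1,y_1)$ depends on $(M,Q)$, we
also obtain \eqref{N}. Finally, $x_1=\nabla\Psi(M)$, and \eqref{FY} is a rearrangement of
\[
\Psi(M^j)\ge\Psi(M^k)+\ip{x_1^k}{M^j-M^k}+\frac1{2\ell}\|x_1^j-x_1^k\|^2 .
\]
This holds at any two points for a convex function with an $\ell$-Lipschitz gradient
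\cite[Theorem 2.1.5]{Ne}.
\end{proof}

The two branches interact through \eqref{ra}. To describe this, define for $h_1<h_2$
\[
\sigma(u,w;h_1,h_2)=\frac{\ip{w-h_1u}{h_2u-w}}{h_2-h_1}.
\]
The representations
\[
\sigma=\ip{w-h_1u}u-\frac{\|w-h_1u\|^2}{h_2-h_1}=\ip{h_2u-w}u-\frac{\|h_2u-w\|^2}{h_2-h_1}
\]
show that $\sigma$ does not decrease when the interval $[h_1,h_2]$ is enlarged.

\begin{lemma}\label{sector}
Let $h_1<0<h_2$ and $\lambda'\ge0$, and let $\lambda P-\lambda'I$ be positive semidefinite.
Then, for all $U$ and $w$,
\[
\sigma(U,\lambda PU+D^Tw;\lambda'+8h_1,\lambda+8h_2)\ge\sigma(DU,w;h_1,h_2)
+\frac{|h_1|h_2}{h_2-h_1}\big(8\|U\|^2-\|DU\|^2\big).
\]
\end{lemma}
\begin{proof}
Let $R=(8I-D^TD)^{1/2}$, $b_0=(\lambda P-\lambda'I)U$, and $b_1=D^T(w-h_1DU)-h_1R^2U$. Then
$b_0+b_1=\lambda PU+D^Tw-(\lambda'+8h_1)U$. Put
\[
s_0=\ip{b_0}U,\qquad s_1=\frac{\|w-h_1DU\|^2+h_1^2\|RU\|^2}{h_2-h_1}.
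\]
We have $\|b_0\|^2\le(\lambda-\lambda')s_0$. Since the operator $[D^T,R]$ has norm $\sqrt8$,
we also have $\|b_1\|^2\le8(h_2-h_1)s_1$. The Cauchy--Schwarz inequality yields
\[
\|b_0+b_1\|^2\le\big(\lambda-\lambda'+8(h_2-h_1)\big)(s_0+s_1).
\]
The left-hand side of the claim is therefore at least
$\ip{b_0+b_1}U-s_0-s_1=\ip{b_1}U-s_1$, and this equals the right-hand side.
\end{proof}

The next proposition is the only place where \eqref{cond} is used.

\begin{proposition}\label{static}
Assume \eqref{cond}. There are $\kappa_1,\kappa_2>2$ and $\gamma>0$ such that, whenever
$\lambda PU+D^Tw_1+w_2=0$ and $X_i,Y_i$ are formed as in \eqref{br},
\begin{equation}\label{stat}
\sum_{i=1}^2\big(N_i(X_i,Y_i)-\kappa_i\ip{X_i}{Y_i}\big)\ge\gamma\|U\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
Write $j_i=\ip{X_i}{Y_i}$. Then $j_1=\sigma(DU,w_1;-a,L)$ and
$\ip{DU}{w_1}\le-\lambda_0\|U\|^2-j_2$. Expanding $j_1$ gives
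\[
\|w_1\|^2\le aL\|DU\|^2-(L-a)\lambda_0\|U\|^2-\ell j_1-(L-a)j_2 .
\]
Lemma \ref{sector} with $\lambda'=\lambda_0$ and $[h_1,h_2]=[-a,L]$ gives
\[
\|w_2\|^2\le\delta\Lambda\|U\|^2-(\Lambda+\delta)\frac{aL}\ell\big(8\|U\|^2-\|DU\|^2\big)
-(\Lambda+\delta)j_1-(\Lambda-\delta)j_2 .
\]
Choose $\kappa_1=\ell/\beta_1+(\Lambda+\delta)/\beta_2$ and
$\kappa_2=(L-a)/\beta_1+(\Lambda-\delta)/\beta_2$. Both exceed $2$ by \eqref{elem}. In view of
\eqref{N} and $8aL-(L-a)\lambda_0=\delta L+a\lambda_0$, the left-hand side of \eqref{stat} is
at least $\frac18\Gamma\|DU\|^2+\Gamma_0(\|U\|^2-\frac18\|DU\|^2)$, where
\[
\Gamma_0=\beta_2+\frac{(L-a)\lambda_0}{\beta_1}
+\frac{8aL(\Lambda+\delta)/\ell-\delta\Lambda}{\beta_2}.
\]
It remains to show that $\Gamma_0>0$. This is clear if $\delta=0$. If $P=I$ and $\lambda<8a$,
the last numerator equals $\lambda(\lambda+8L-8a)>0$. If $P\ne I$, then
$\Gamma_0=\beta_2-8a^2\lambda/(\ell\beta_2)$. In this case, $\Gamma_0\le0$ and \eqref{elem}
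would imply $\beta_2^2\le a\lambda/2$ and
$8\beta_1\beta_2\le4a\sqrt{8\ell\lambda}\le2a(\lambda+8\ell)$. Then
$\beta_2(8\beta_1+\beta_2)<8a(\lambda+8L)=\delta\Lambda$, contrary to \eqref{cond}.
\end{proof}

When $J$ is not convex, we compare each iterate with an average of the earlier ones. For any
sequence $v$, set
\[
\bar v^1=v^1,\qquad \bar v^k=\tfrac12(\bar v^{k-1}+v^k),\qquad
\hat v=v-\bar v=\Delta\bar v\qquad(k\ge2).
\]
These averages occur only in the analysis. The sequences $\overline{\Delta v}$ and
$\Delta\bar v$ obey the same recursion for $k\ge3$, so they differ by $O(2^{-k})$. Averaging
\eqref{FY} shows that
\[
g_1:=\chi+\bar\psi-\ip x{\bar y}\ge0,\qquad g_2:=\bar\chi+\psi-\ip{\bar x}y\ge0 .
\]
These two numbers are defined for each branch; their subscripts do not refer to the branch.

\begin{proposition}\label{aver}
Fix a branch and $\kappa>2$. There are $\gamma>0$ and a linear combination $R$, with constant
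coefficients, of $\|\hat x\|^2$, $\|\hat y\|^2$, $\ip{\hat x}{\hat y}$, $g_1$, and $g_2$ such
that, for $k\ge3$,
\[
\ip{\bar X-\tfrac12\hat X}{\hat Y}-N(\hat X,\hat Y)+\kappa\ip{\hat X}{\hat Y}
\ge\Delta\big(\psi+\ip x{\bar Y-y}+R\big)+\gamma d-O(2^{-k}),
\]
where $d=\|\Delta\hat x\|^2+\|\Delta\hat y\|^2+g_1+g_2$.
\end{proposition}

The computation is carried out in Appendix \ref{appA}.

For the rate, we compare with a fixed point instead. By \emph{centered variables} we mean
that the value at the fixed point is subtracted from each of $U,w_i,x,y,X,Y$, and that
$\psi^k$ and $\chi^k$ are replaced by $\chi^*+\psi^k-\ip{x^*}{y^k}$ and
$\chi^k+\psi^*-\ip{x^k}{y^*}$, respectively. This preserves \eqref{dyn}, \eqref{FY}, and the
identity $\ip xy=\psi+\chi$. It makes $\psi$ and $\chi$ nonnegative.

\begin{proposition}\label{geom}
Let $0<r\le\frac12$ and $\rho=1/(1+r)$. In the centered variables of either branch, define
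\begin{align*}
\mathcal V&=\tfrac12\big(C\|x\|^2+A\|y\|^2\big)+(1-c)\psi+(1+c)\chi,\\
\mathcal S&=\ip{X+r(cX+AY)}{Y+r(CX-cY)} .
\end{align*}
Then $(1-r)(\mathcal V^k-\rho^2\mathcal V^{k-1})\le\rho^2\mathcal S^k$ for $k\ge2$.
\end{proposition}

This is verified in Appendix \ref{appB}. We can now state the main results.

\begin{theorem}\label{main}
Let $\lambda>0$, $P$, and $B$ be arbitrary. If $\beta_1>2a$ and \eqref{cond} holds, then from
every starting point the sequence $(U^k,Z^k,M^k,Q^k,O^k)$ has finite length and converges to a
point of the form \eqref{fix} with $U^*$ stationary. In particular, if $P=I$ and
$\lambda\ge8a$, then $U^k$ converges to a global minimizer of $J$ for all $\beta_1>2a$ and all
$\beta_2>0$.
\end{theorem}

Appendix \ref{appC} derives this from Propositions \ref{static} and \ref{aver}.

To state the rate, let
\[
\eta(h,s)=\frac{\beta_1(h+\beta_1s)}{\beta_1+hs},\qquad\text{so that}\qquad
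\frac{\partial\eta}{\partial s}=\frac{\beta_1(\beta_1^2-h^2)}{(\beta_1+hs)^2}.
\]
Since $a<\beta_1<L$, the function $\eta(-a,-r)$ decreases from $-a$ for $r\ge0$, while
$\eta(L,-r)$ increases from $L$ to $\infty$ on $[0,\beta_1/L)$. For $\lambda>8a$ there are
therefore unique numbers $r_1>0$ and $r_2\in(0,\beta_1/L)$ with
\begin{equation}\label{roots}
\lambda+8\eta(-a,-r_1)=\beta_2r_1,\qquad \lambda+8\eta(L,-r_2)=\beta_2/r_2 .
\end{equation}
Each is a root of a quadratic equation.

\begin{theorem}\label{rate}
Let $P=I$, $\lambda>8a$, $\beta_1>2a$, and $\beta_2>0$. Let $U^*$ be the minimizer of $J$, and
let $e_k$ be the distance from $(Z^k,M^k,Q^k,O^k)$ to the point \eqref{fix}. Then
\[
\|U^k-U^*\|+e_k\le K\rho^ke_1\quad(k\ge2),\qquad \rho=\frac1{1+\min\{r_1,r_2\}},
\]
where $K$ depends only on $a$, $\ell$, $\beta_1$, and $\beta_2$.
\end{theorem}
\begin{proof}
Let $r=\min\{r_1,r_2\}$. Then $r<\frac12$ by \eqref{elem}. Put $h_1=\eta(-a,-r)<0$ and
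$h_2=\eta(L,-r)>0$, and use centered variables. By \eqref{til}, with $(DU,w_1)$ in place of
$(M,Q)$, the two factors of $\mathcal S_1$ are
\[
(1+ar/\beta_1)(w_1-h_1DU)\qquad\text{and}\qquad \ell^{-1}(1-Lr/\beta_1)(h_2DU-w_1).
\]
Moreover, $(1+ar/\beta_1)(1-Lr/\beta_1)(h_2-h_1)=\ell(1-r^2)$. This and the definition of
$\mathcal S_2$ give
\[
\mathcal S_1=(1-r^2)\,\sigma(DU,w_1;h_1,h_2),\qquad
\mathcal S_2=-(1-r^2)\,\sigma(U,-w_2;\beta_2r,\beta_2/r).
\]
By \eqref{ra}, $-w_2=\lambda U+D^Tw_1$. By the choice of $r$, the interval
$[\lambda+8h_1,\lambda+8h_2]$ is contained in $[\beta_2r,\beta_2/r]$. Lemma \ref{sector} with
$\lambda'=\lambda$ therefore yields $\mathcal S_1+\mathcal S_2\le0$, and Proposition
\ref{geom} gives
\[
\mathcal V_1^k+\mathcal V_2^k\le\rho^2(\mathcal V_1^{k-1}+\mathcal V_2^{k-1}).
\]
Since $0\le(1-c)\psi+(1+c)\chi\le\frac32\ip xy$, the sum $\mathcal V_1^k+\mathcal V_2^k$ lies
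between two positive multiples of $e_k^2$, with factors that depend only on
$a,\ell,\beta_1,\beta_2$. This bounds $e_k$. The bound for $U^k$ follows from \eqref{rb} and
$\rho>\frac23$.
\end{proof}

\section{Examples}\label{s4}
The examples of this section are exact trajectories of Algorithm \ref{alg} with $P=I$. The
second and the third assume that
\begin{equation}\label{range}
\frac a{\beta_1}+\frac{\beta_1T}{aT_2}\le\frac12 .
\end{equation}
This says that $\beta_1>2a$ and $\ell=aT_2/T$, so that $L$ is the slope of $\phi'$ on $[0,T]$.
The experiments in \cite{EG} use $T=10^{-6}$. With this value and $T_2=1$, the range
\eqref{range} contains $2.00001a\le\beta_1\le499997a$.

For even $n_1$ and $n_2$, let $E=[(-1)^{i+j}]$ be the checkerboard. It has rank one and
satisfies $D^TDE=8E$ and $(DE)_{ij}=\sqrt8E_{ij}\xi$, where $\xi=-[1,1]^T/\sqrt2$. The second
derivative of $t\mapsto J(tE/\sqrt8)$ on $(T,T_2)$ has the sign of $\lambda-8a$. Hence the
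constant $8a$ in Lemma \ref{Psi} is optimal.

\subsection{The bound for $\beta_1$}
\begin{proposition}\label{b1}
Let $n_1,n_2$ be even, $\lambda>0$, $\beta_2>0$, and $a<\beta_1\le2a$. There are data $B$ and a
starting point for which $M^k$ does not converge.
\end{proposition}
\begin{proof}
Extend $\phi'$ to an odd function and fix $t\in(T,T_2)$. The expression
$\phi'(t-d)-\phi'(t+d)-\beta_1d$ equals $(2a-\beta_1)d\ge0$ for small $d>0$ and is negative for
large $d$. Let $d>0$ be a zero, and put $b=\frac12(\phi'(t-d)+\phi'(t+d))$. Define
$U^k=Z^k=tE/\sqrt8$, $O^k=E/\|E\|$, and
\[
M^k_{ij}=\big(tE_{ij}+(-1)^kd\big)\xi,\qquad Q^k_{ij}=\big(bE_{ij}-(-1)^k\beta_1d/2\big)\xi .
\]
Then \eqref{rb} and \eqref{rc} hold. Since $D^T$ annihilates constant fields,
$D^Tw_1=\sqrt8\,bE$ for all $k$. Thus \eqref{ra} holds for a suitable $B$.
\end{proof}

Condition \eqref{old} admits such values of $\beta_1$, for instance when $\rho_1=3$. It
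therefore has to be supplemented by $\beta_1>2a$. For $\lambda\ge8a$, Theorem \ref{main} and
Proposition \ref{b1} show that Algorithm \ref{alg} converges for all images and all starting
points if and only if $\beta_1>2a$.

\subsection{The rate of convergence}
Any pair $U^*$ and $O^*\in\partial\|U^*\|_*$ belongs to a fixed point when the data are
\begin{equation}\label{data}
B=U^*+\big(D^T\nabla\Phi(DU^*)+O^*\big)/\lambda .
\end{equation}
Let $H$ multiply each pixel of a field by $-a$ or by $L$, let $\Pi$ be an orthogonal projector,
and define
\begin{equation}\label{As}
\mathcal A(s)=\lambda I+D^T\eta(H,s)D+\beta_2s\,\Pi+\frac{\beta_2}s(I-\Pi).
\end{equation}
For $s=1-1/\zeta$ we have $\Delta\zeta^k=s\zeta^k$. Hence, if $\mathcal A(s)V=0$, then
\eqref{ra} and \eqref{rb} remain true when the real part of
\begin{equation}\label{mode}
\zeta^k\Big(V,\ \Pi V,\ M_V,\ HM_V,\ \frac{\beta_2}s(I-\Pi)V\Big),\qquad
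M_V=\beta_1(\beta_1I+sH)^{-1}DV,
\end{equation}
is added to $(U^*,Z^*,M^*,Q^*,O^*)$. Only \eqref{rc} has to be checked.

\begin{proposition}\label{exact}
Assume \eqref{range}, $\lambda>8a$, and that $n_1,n_2$ are even. For every $\beta_2>0$ there
are data $B$ and a starting point with $U^k-U^*=\varepsilon\rho^kE$, where $\varepsilon>0$ and
$\rho$ is as in Theorem \ref{rate}.
\end{proposition}
\begin{proof}
Take $V=\varepsilon E$, $\zeta=\rho$, and the data \eqref{data}. If $r_1\le r_2$, let
$U^*=tE/\sqrt8$ with $T<t<T_2$, $O^*=E/\|E\|$, $H=-aI$, and $\Pi=I$. Otherwise, let
$U^*=O^*=0$, $H=LI$, and $\Pi=0$. In both cases $\mathcal A(s)V=0$ by \eqref{roots}, and
\eqref{rc} holds for small $\varepsilon$.
\end{proof}

Thus $\rho$ is the exact worst-case rate, and it can be used to compare parameters. Let
$\mu=\lambda-8a$. Condition \eqref{old} forces $\beta_2<3\mu/2$, and hence
$r_2<\beta_2/(8L)<3\mu/(16L)$. In contrast, for $\beta_2=8\beta_1=\sqrt{8\mu L}$, both roots in
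\eqref{roots} are asymptotic to $\sqrt{\mu/(32L)}$ as $T\to0$. As an illustration, take
$a=0.1$, $\lambda=2.25$, and $T=10^{-6}$ as in \cite[Section 4.1]{EG}, and let $T_2=1$. The
values $\beta_1\approx0.556$ and $\beta_2\approx2.17$ used there give
$1-\rho\approx1.8\cdot10^{-6}$. The values $\beta_1=135$ and $\beta_2=1080$ give
$1-\rho\approx6.7\cdot10^{-4}$. These numbers are evaluations of \eqref{roots} and describe the
worst case only.

\subsection{The threshold for $\beta_2$}
\begin{theorem}\label{sharp}
Assume \eqref{range}, $P=I$, and $0<\lambda<8a$. For every $\beta_2\in(0,\beta_2^*)$ there are a
square image $B$, a number $\beta_2'\in(\beta_2,\beta_2^*]$, and a starting point such that
$U^k$ does not converge when Algorithm \ref{alg} is run with $(\beta_1,\beta_2')$.
Consequently, $\beta_2^*$ is the smallest number above which the algorithm converges for all
images and all starting points.
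\end{theorem}

The example is a checkerboard with slowly varying contrast; it is constructed in Appendix
\ref{appD}. For $a=0.1$, $\lambda=0.4$, $T=10^{-6}$, and $T_2=1$, condition \eqref{prod} is
satisfied by $\beta_1=\beta_2=200$, although the Lipschitz constant of $\nabla\Phi$ is about
$10^5$.

\section{Conclusion}\label{s5}
The LR-CNC algorithm does not need a convex functional. It converges whenever $\beta_1>2a$ and
the product $\beta_1\beta_2$ compensates for the lack of convexity in the sense of
\eqref{prod}. For $P=I$ and $\lambda>8a$, it converges linearly at a rate that is independent
of the image. The threshold and the rate are exact for $P=I$ in the range \eqref{range}. With
missing pixels, or outside this range, we have proved sufficiency only. In the non-convex case,
the limit is stationary but need not be a global minimizer.

\appendix

\section{Proof of Proposition \ref{aver}}\label{appA}
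All sequences below are bounded by Lemma \ref{bdd}. Put $p=\hat x$ and $q=\hat y$, so that
$\Delta x=p+\Delta p$ and $\Delta y=q+\Delta q$. We write $\simeq$ for equality up to
$\Delta R+O(2^{-k})$, where $R$ is of the kind described in the proposition. Let
\begin{gather*}
e=\ip pq,\qquad f=\ip{\Delta p}{\Delta q},\qquad
\alpha=\tfrac12\big(\ip p{\Delta q}-\ip{\Delta p}q\big),\\
\tau=\psi-\ip xq,\qquad \omega=\ip xq-\tfrac32e-\Delta\tau .
\end{gather*}

We first express four nonnegative quantities in these terms. Besides $g_1$ and $g_2$, they are
\[
g_3=\ip x{\Delta y}-\Delta\psi,\qquad g_4=\ip{\Delta x}{\Delta y}-g_3 .
\]
These are the gaps in \eqref{FY} for the index pairs $(k,k-1)$ and $(k-1,k)$. The definitions
give
\begin{align*}
g_1&=\ip xq-\Delta\bar\psi,& \bar\psi&=\tau+g_1,\\
g_2&=\ip py-\Delta\bar\chi,& \bar\chi&=\ip{\bar x}{\bar y}-\tau-e+g_2,
\end{align*}
and $\Delta\ip{\bar x}{\bar y}=\ip xq+\ip py-3e$. Further,
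\[
g_3=\ip xq-\Delta\tau-\ip{p+\Delta p}{q-\Delta q},\qquad \ip{\Delta x}{\Delta y}=e+2f+\Delta e .
\]
Therefore
\begin{equation}\label{gs}
g_1\simeq\omega+\tfrac32e,\quad g_2\simeq-\omega+\tfrac32e,\quad
g_3=\omega+2\alpha+\tfrac12e+f,\quad g_4\simeq-\omega-2\alpha+\tfrac12e+f .
\end{equation}

We turn to the left-hand side of the claim. Let $\tilde p=cp+Aq$ and $\tilde q=Cp-cq$. Up to
$O(2^{-k})$, averaging \eqref{dyn} gives
\[
\bar X=\bar x+\tilde p,\qquad \bar Y=\bar y+\tilde q,\qquad
\hat X=p+\Delta\tilde p,\qquad \hat Y=q+\Delta\tilde q .
\]
Using $AC=1-c^2$ and $\ip v{\Delta v}=\frac12\Delta\|v\|^2+\frac12\|\Delta v\|^2$, we obtain
\begin{align}
\ip{\hat X}{\hat Y}&\simeq e-2c\alpha+(1-2c^2)f+C(\tfrac12+c)\|\Delta p\|^2
+A(\tfrac12-c)\|\Delta q\|^2,\label{A1}\\
N(\hat X,\hat Y)&\simeq N(p,q)-4\alpha-N(\Delta p,\Delta q).\label{A2}
\end{align}
Write $\mathsf mv=v-\frac12\Delta v$, so that
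$\Delta\ip uv=\ip{\mathsf mu}{\Delta v}+\ip{\Delta u}{\mathsf mv}$. The term
$\ip{\mathsf m\bar X}{\hat Y}$ has the four parts $\ip{\mathsf m\tilde p}q$ and
\[
\ip{\mathsf m\bar x}q=\omega+\Delta\tau,\qquad
\ip{\mathsf m\bar x}{\Delta\tilde q}\simeq\Delta\ip x{\tilde q}-\ip p{\mathsf m\tilde q},\qquad
\ip{\mathsf m\tilde p}{\Delta\tilde q}\simeq-(c^2+AC)\alpha=-\alpha .
\]
Moreover,
$\ip{\mathsf m\tilde p}q-\ip p{\mathsf m\tilde q}\simeq N(p,q)-\frac14N(\Delta p,\Delta q)$.
Since $\tau+\ip x{\tilde q}$ equals $\Theta:=\psi+\ip x{\bar Y-y}$ up to $O(2^{-k})$, it
follows that
\begin{equation}\label{A3}
\ip{\mathsf m\bar X}{\hat Y}\simeq\Delta\Theta+\omega-\alpha+N(p,q)-\tfrac14N(\Delta p,\Delta q).
\end{equation}

Put $\nu_+=\kappa(\frac12-c)+\frac34$ and $\nu_-=\kappa(\frac12+c)-\frac34$. Both are positive.
By \eqref{A1}--\eqref{A3}, the left-hand side of the claim is
\[
\simeq\Delta\Theta+\omega+(3-2c\kappa)\alpha+\kappa e+\big(\kappa(1-2c^2)+\tfrac32c\big)f
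+A\nu_+\|\Delta q\|^2+C\nu_-\|\Delta p\|^2 .
\]
We have $\nu_++\nu_-=\kappa$ and $\nu_+-\nu_-=\frac32-2c\kappa$. Comparing the coefficients of
$\omega,\alpha,e,f$ by means of \eqref{gs}, we see that the last expression is
\[
\simeq\Delta\Theta+\nu_+\Big((1+c)g_3+\frac{1-c}3g_2+A\|\Delta q\|^2\Big)
+\nu_-\Big((1-c)g_4+\frac{1+c}3g_1+C\|\Delta p\|^2\Big).
\]
All terms in the parentheses are nonnegative and have positive coefficients. \qed

\section{Proof of Proposition \ref{geom}}\label{appB}
A prime marks the value at step $k-1$. Let $p=x-\rho x'$ and $q=y-\rho y'$. The map
$(x,y)\mapsto(cx+Ay,Cx-cy)$ is an involution, because $AC=1-c^2$. Hence \eqref{dyn} gives
\[
\rho^2\mathcal S=\ip{(1-r)x+(r+c)p+Aq}{(1-r)y+Cp+(r-c)q}.
\]
Expanding, and using $2\ip xp=\|x\|^2-\rho^2\|x'\|^2+\|p\|^2$ and its analogue for $y$, we find
\[
\rho^2\mathcal S=\frac{1-r}2\Big(C\|x\|^2+A\|y\|^2-\rho^2\big(C\|x'\|^2+A\|y'\|^2\big)\Big)
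+(1-r)I_1+I_2,
\]
where
\begin{align*}
I_1&=(1+c)\ip xy-2c\rho\ip{x'}y+(c-r)\rho^2\ip{x'}{y'},\\
I_2&=\tfrac C2(1+r+2c)\|p\|^2+(1+c)(1+r-2c)\ip pq+\tfrac A2(1+r-2c)\|q\|^2 .
\end{align*}
The form $I_2$ is positive semidefinite, since $AC=(1+c)(1-c)$ and
\[
0\le(1+c)(1+r-2c)\le(1-c)(1+r+2c).
\]
In $I_1$, we use $\ip xy=\psi+\chi$, $\ip{x'}{y'}=\psi'+\chi'$, and $\ip{x'}y\le\chi'+\psi$.
This yields
\[
I_1\ge(1+c-2c\rho)\psi+(1+c)\chi-\rho^2\big((r-c)\psi'+(c+r+2cr)\chi'\big).
\]
Here $1+c-2c\rho\ge1-c\ge r-c$ and $c+r+2cr\le1+c$. As $\psi,\chi,\psi',\chi'\ge0$, the claim
follows. \qed

\section{Proof of Theorem \ref{main}}\label{appC}
We begin with a descent inequality. Since $\nabla F$ is affine, \eqref{ra} implies
\begin{equation}\label{avg}
\nabla F(\bar U)+D^T\bar w_1+\bar w_2=0,\qquad \lambda P\hat U+D^T\hat w_1+\hat w_2=0 .
\end{equation}
For a quadratic $F$, we have $\Delta F(\bar U)=\ip{\nabla F(\bar U-\frac12\hat U)}{\hat U}$.
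Together with \eqref{br} and \eqref{avg}, this gives
\[
\sum_{i=1}^2\ip{\bar X_i-\tfrac12\hat X_i}{\hat Y_i}=-\Delta\Xi,\qquad
\Xi=F(\bar U)-\frac a2\|D\bar U\|^2+\frac1{2\ell}\|\bar X_1\|^2 .
\]
Apply Proposition \ref{static} to $(\hat U,\hat w_1,\hat w_2)$ and Proposition \ref{aver} to
branch $i$ with $\kappa=\kappa_i$, and add the results. For a large enough constant $K$, the
sequences
\[
W=\Xi+\sum_{i=1}^2\big(\psi_i+\ip{x_i}{\bar Y_i-y_i}+R_i\big)+K2^{-k},\qquad
\varepsilon_k=\big(\|\hat U\|^2+d_1+d_2+2^{-k}\big)^{1/2}
\]
satisfy
\begin{equation}\label{desc}
W^{k-1}-W^k\ge\gamma\varepsilon_k^2\qquad(k\ge3)
\end{equation}
with some $\gamma>0$. By Lemma \ref{bdd}, $W$ is bounded. Hence it decreases strictly to a
limit $W^\infty$, and $\varepsilon_k\to0$.

Next we show that $\varepsilon_k$ controls all increments. By definition,
$\hat U,\Delta\hat M,\Delta\hat Q,\Delta\hat Z,\Delta\hat O$, and $2^{-k}$ are
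$O(\varepsilon_k)$. The relations \eqref{rb} and the definitions of $w_1,w_2$ hold for the
hatted sequences up to $O(2^{-k})$, and $\Delta v=\hat v+\Delta\hat v$. Therefore the following
quantities are, in turn, $O(\varepsilon_k)$:
\begin{itemize}
\item $\hat M$ and $\hat Z$, by \eqref{rb}, and hence $\Delta M$ and $\Delta Z$;
\item $\Delta Q$, since $\nabla\Phi$ is Lipschitz continuous, and hence $\hat Q$ and $\hat w_1$;
\item $\hat w_2$, by \eqref{avg}, and hence $\hat O$ and $\Delta O$.
\end{itemize}
It follows that $R_i=O(\varepsilon_k^2)$. By \eqref{ra}--\eqref{rc} and \eqref{dyn}, the
differences $\bar U-Z$, $D\bar U-M$, $\bar X_1-x_1$, and the subgradient
\[
G=\nabla F(Z)+D^T\nabla\Phi(DZ)+O\in\partial J(Z)
\]
are also $O(\varepsilon_k)$. The definitions give
\begin{align*}
\Xi+\psi_1+\ip{x_1}{\bar Y_1-y_1}=F(\bar U)&+\Phi(M)+\ip Q{D\bar U-M}\\
&-\frac a2\|D\bar U-M\|^2+\frac1{2\ell}\|\bar X_1-x_1\|^2,
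\end{align*}
which equals $F(\bar U)+\Phi(D\bar U)+O(\varepsilon_k^2)$. Expanding this smooth function at $Z$
and adding the terms of branch 2, we obtain
\begin{equation}\label{WJ}
W^k=J(Z^k)+\ip{G^k}{\bar U^k-Z^k}+O(\varepsilon_k^2)=J(Z^k)+O(\varepsilon_k^2).
\end{equation}
In particular, every accumulation point $Z^*$ of $(Z^k)$ is stationary, and $J(Z^*)=W^\infty$.

The function $J$ is continuous and semialgebraic. By \cite[Theorem 3.1]{BDL}, for each
stationary $Z^*$ there are $\theta\in[0,1)$ and $K'$ such that
$|J(Z)-J(Z^*)|^\theta\le K'\operatorname{dist}(0,\partial J(Z))$ for all $Z$ near $Z^*$ with
$J(Z)\ne J(Z^*)$. The set of accumulation points is compact, so one exponent
$\theta\in[\frac12,1)$ and one constant serve for all $Z^k$ with large $k$. Put
$t_k=W^k-W^\infty>0$. Then \eqref{WJ} gives $t_k^\theta=O(\varepsilon_k)$. By concavity and
\eqref{desc}, there is $\gamma'>0$ such that, for large $k$,
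\[
t_{k-1}^{1-\theta}-t_k^{1-\theta}\ge(1-\theta)\frac{t_{k-1}-t_k}{t_{k-1}^\theta}
\ge\gamma'\frac{\varepsilon_k^2}{\varepsilon_{k-1}}\ge\gamma'(2\varepsilon_k-\varepsilon_{k-1}).
\]
Summation shows that $\sum_k\varepsilon_k<\infty$. Thus $Z,M,Q,O$, and by \eqref{rb} also $U$,
have finite length. Passing to the limit in \eqref{ra}--\eqref{rc} yields \eqref{fix} with $U^*$
stationary. If $P=I$ and $\lambda\ge8a$, then $\delta=0$, so \eqref{cond} holds. In this case
$J$ is convex by Lemma \ref{Psi}, and $U^*$ is a global minimizer. \qed

\section{Proof of Theorem \ref{sharp}}\label{appD}
Fix $\beta_2<\beta_2^*$, so that $\Gamma<0$. Here $\lambda_0=\lambda$, and $T_2\ge16T$ by
\eqref{elem}. Let $n_1=n_2=n$ be even and large.

\emph{Step 1: the image.} Consider the spaces of images and of fields
\[
\mathbb H=\{[u_{i+j}]:u_{m+n}=u_m=u_{-m}\},\qquad
\mathbb G=\{[g_{i+j}[1,1]^T]:g_{m+n}=g_m=-g_{-1-m}\}.
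\]
On such sequences, $D$ acts by $g_m=u_{m+1}-u_m$, and $D^T$ acts by $u_m=2(g_{m-1}-g_m)$. Hence
$D\mathbb H\subset\mathbb G$ and $D^T\mathbb G\subset\mathbb H$. The matrices
$E_p=[\cos(2\pi p(i+j)/n)]$, $0\le p\le n/2$, form an orthogonal basis of $\mathbb H$. They are
symmetric, have mutually orthogonal ranges, and satisfy $D^TDE_p=8\sin^2(\pi p/n)E_p$. The
matrix $E=E_{n/2}$ has the single nonzero singular value $n$. The matrix $E'=E_{n/2-1}$ has two,
both equal to $n/2$.

Let $\Pi$ be the orthogonal projector onto $\mathbb F=\operatorname{span}\{E,E'\}$, and let
$\mathbb F^\perp$ be the orthogonal complement of $\mathbb F$ in $\mathbb H$. For
$t\in[T/3,T]$, put
\[
U^*=t(2E+E')/\sqrt8,\qquad O^*=(E+2E')/n,
\]
and define $B$ by \eqref{data}. If $Z\in\mathbb F$ and $O\in\mathbb F^\perp$ are small, then
$O^*+O$ has spectral norm one and $\ip{O^*+O}{U^*+Z}=\|U^*+Z\|_*$. Therefore
\begin{equation}\label{aff1}
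O^*+O\in\partial\|U^*+Z\|_* .
\end{equation}
Further, $\|(DU^*)_{ij}\|=t\theta_{i+j}<T_2$, where
$\theta_m=2+\cos(\pi/n)\cos((2m+1)\pi/n)\in(1,3)$. Exclude the finitely many $t$ for which some
$t\theta_m$ equals $T$. Let $H$ multiply pixel $(i,j)$ by $L$ if $t\theta_{i+j}<T$, and by $-a$
otherwise. Then $H\mathbb G\subset\mathbb G$. Fields in $\mathbb G$ are parallel to $DU^*$ at
every pixel, so for small $M\in\mathbb G$,
\begin{equation}\label{aff2}
\nabla\Phi(DU^*+M)=Q^*+HM .
\end{equation}

Let $\mathcal H=\lambda I+D^THD$, and let $\mu_n(t)$ be the smallest eigenvalue of
$\Pi\mathcal H$ on $\mathbb F$. It is positive at $t=T/3$, where $H=LI$. It equals
$\lambda-8a<0$ at $t=T$, where $H=-aI$. When $t$ crosses an excluded value, $H$ changes at $2n$
pixels. Unit vectors in $\mathbb F$ have entries $O(1/n)$, so $\mu_n$ jumps by $O(1/n)$. We can
therefore fix $t$ with $0<\mu_n=O(1/n)$. Let $v\in\mathbb F$ be a corresponding unit
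eigenvector, and put $b=(I-\Pi)\mathcal Hv$.

\emph{Step 2: three limits.} As $n\to\infty$, we have $\|Dv\|^2\to8$ and
$\ip{HDv}{Dv}=\mu_n-\lambda\to-\lambda$. Since $H^2=(L-a)H+aLI$, it follows that
\[
\|HDv\|^2\to8aL-(L-a)\lambda=\delta L+a\lambda .
\]
Write $(HDv)_{ij}=(-1)^mf_m[1,1]^T$ with $m=i+j$. Then $f_m=O(1/n)$. Also
$f_m-f_{m-1}=O(1/n^2)$, except at the at most two indices per period where $H$ changes its
value. Hence
\[
8\|HDv\|^2-\|D^THDv\|^2=4n\sum_{m=1}^n(f_m-f_{m-1})^2=O(1/n),
\]
and so
\[
\|b\|^2=\|\mathcal Hv\|^2-\mu_n^2\to-\lambda^2+8(\delta L+a\lambda)=\delta\Lambda .
\]

\emph{Step 3: a linear map.} Let $\mathbb V$ be the space of all $(Z,M,HM,O)$ with
$Z\in\mathbb F$, $M\in\mathbb G$, and $O\in\mathbb F^\perp$. Define a linear map $\mathcal T$ on
$\mathbb V$ by
\begin{gather*}
U^+=\big((\lambda+\beta_2)I+\beta_1D^TD\big)^{-1}\big(D^T(\beta_1M-HM)+\beta_2Z-O\big),\\
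Z^+=\Pi U^+,\qquad M^+=(\beta_1I+H)^{-1}(HM+\beta_1DU^+),\qquad O^+=O+\beta_2(I-\Pi)U^+ .
\end{gather*}
These formulas are \eqref{ra} and \eqref{rb} for deviations from the fixed point that lie in
$\mathbb V$. By \eqref{aff1} and \eqref{aff2}, an orbit of $\mathcal T$ that stays small enough
becomes a trajectory of Algorithm \ref{alg} when it is added to the fixed point.

The number $1$ is not an eigenvalue of $\mathcal T$. Indeed, a fixed vector satisfies $U^+=Z$,
$M=DZ$, and $\mathcal HZ+O=0$, and $\mu_n>0$ then forces it to vanish. Now let $|\zeta|\ge1$,
$\zeta\ne1$, and $s=1-1/\zeta$. Then $|1-s|\le1$, and on this disc $(\beta_1I+sH)^{-1}$ is
uniformly bounded because $\beta_1>2a$. By \eqref{rb}, the orbit of an eigenvector for $\zeta$
has the form \eqref{mode} with $V\ne0$. Thus $\zeta$ is an eigenvalue if and only if the
operator $\mathcal A(s)$ of \eqref{As} is singular on the complexification of $\mathbb H$.

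\emph{Step 4: the spectral radius exceeds one.} For real $s\in(0,1]$, the operator
$\mathcal A(s)$ is symmetric. Since $\eta(h,s)=h+s(\beta_1-h^2/\beta_1)+O(s^2)$, the vector
$V=v-sb/\beta_2$ satisfies
\[
\ip{\mathcal A(s)V}V=\mu_n+s\Big(\beta_1\|Dv\|^2+\beta_2-\frac{\|HDv\|^2}{\beta_1}
-\frac{\|b\|^2}{\beta_2}\Big)+O(s^2),
\]
uniformly in $n$. By Step 2, the coefficient of $s$ tends to $\Gamma<0$. Fix first a small $s$
and then a large $n$ so that the whole expression is negative. The operator
$\mathcal A(1)=(\lambda+\beta_2)I+\beta_1D^TD$ is positive definite. By continuity,
$\mathcal A$ is singular at some point of $(0,1)$, and $\mathcal T$ has an eigenvalue $\zeta>1$.

\emph{Step 5: increasing $\beta_2$.} Keep $n$ and $B$ fixed, and let $\beta_2$ grow. Suppose
that $\mathcal A(s)V=0$ with $\|V\|=1$, $s\ne0$, and $|1-s|\le1$. On this disc,
$\lambda I+D^T\eta(H,s)D=\mathcal H+O(|s|)$. Applying $I-\Pi$ to the equation gives
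$(I-\Pi)V=O(|s|/\beta_2)$. Taking the inner product of the equation with $\Pi V$ then gives
\[
0=\ip{\mathcal H\Pi V}{\Pi V}+s\big(\beta_2\|\Pi V\|^2+O(1)\big),
\]
with constants that are independent of $s$ and of $\beta_2\ge1$. For large $\beta_2$ we have
$\|\Pi V\|\ge\frac12$, the first term is positive, and the factor of $s$ has a positive real
part. Hence $\operatorname{Re}s<0$, which contradicts $|1-s|\le1$. The spectral radius of
$\mathcal T$ is therefore less than one for large $\beta_2$.

By continuity, the spectral radius equals one for some $\beta_2'$ larger than the given
$\beta_2$. For this value, $\mathcal T$ has an eigenvalue $\zeta\ne1$ with $|\zeta|=1$. A small
eigenvector, chosen real if $\zeta=-1$, produces a trajectory of Algorithm \ref{alg} with
$U^k=U^*+\operatorname{Re}(\zeta^kV)$ and $V\ne0$. This sequence does not converge. Theorem
\ref{main} then shows that $\beta_2'\le\beta_2^*$. \qed

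\end{document}
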